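\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ch}{\mathcal{H}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\St}{St}

\title{Lipschitz and coercive monotone operators\\
with only one convex representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an infinite dimensional separable Hilbert space we construct a convex
cone of Lipschitz monotone maps, pointwise dense among all such maps,
whose members have only one convex representation. On this cone the
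$\ve$-enlargement is additive and obeys the exact sum rule of the
$\ve$-subdifferential. Among the maximal monotone operators on the same
space which satisfy
$\la x,x^*\ra+m\geq\max\{\alpha\|x\|^2,\beta^{-1}\|x^*\|^2\}$, uniqueness
of the representation is generic if $\beta\geq9\alpha$ and impossible if
$\beta<9\alpha$. We also prove that the conjecture of Armeniakos and
Daniilidis on uniquely representable paramonotone operators holds in a
Banach space if and only if the space is finite dimensional.
\\
\\
2020 Mathematics Subject Classification: 47H05, 54E52
\\
\\
{\sc keywords:} maximal monotone operators, conjugation, Fitzpatrick
function, enlargements
\end{abstract}

\section{Introduction}

In what follows $X$ is a real Banach space with dual $X^*$, and operators
from $X$ to $X^*$ are regarded as subsets of $Z:=X\times X^*$. For
$z=(x,x^*)$ and $w=(y,y^*)$ we write
\[
\pi(z):=\la x,x^*\ra,\qquad \Phi(z,w):=\la x,y^*\ra+\la y,x^*\ra,
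\]
so that $\pi(z-w)=\pi(z)+\pi(w)-\Phi(z,w)$. A set $T\subseteq Z$ is
\emph{monotone} when $\pi(s-t)\geq0$ for all $s,t\in T$, and
\emph{maximal monotone} when, in addition, no larger set is monotone. A
monotone set $T$ is \emph{paramonotone} if
\[
(x,x^*),(y,y^*)\in T,\ \la x-y,x^*-y^*\ra=0
\ \Rightarrow\ (x,y^*),(y,x^*)\in T.
\]

Maximal monotone operators were described by saddle functions in the work
of Krauss~\cite{krauss}, and by convex functions on $Z$ in that of
Fitzpatrick~\cite{fitz}. The family $\ch(T)$ of \emph{convex
representations} of a maximal monotone $T$ consists of the lower
semicontinuous convex functions $h\geq\pi$ which agree with $\pi$ on $T$.
Each of them satisfies $\{h=\pi\}=T$. The least and the greatest are
\[
\varphi_T(z):=\sup_{t\in T}\ \Phi(z,t)-\pi(t),\qquad
\sigma_T:=\mathrm{cl\,conv}\,(\pi+\delta_T),
\]
where $\delta_T$ is the indicator function. The order reversing
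conjugation
\[
\J h(z):=\sup_{w\in Z}\ \Phi(z,w)-h(w)
\]
maps $\ch(T)$ into itself. For these facts see \cite{fitz,bs02}.

Svaiter~\cite{svaiter} proved that $\J$ always has a fixed point in
$\ch(T)$, and raised the question of its uniqueness. A unique fixed point
would be a canonical representation of $T$, and would single out the
counterpart for $T$ of the $\ve$-subdifferential. Explicit fixed points
were later found in reflexive spaces \cite{pz,bw,ghoussoub}, and
Bauschke, Wang and Yao~\cite{bwy} showed that the identity of $\R$ has
infinitely many. The question thus became which operators have only one.

We say that $T$ is \emph{uniquely representable} if $\ch(T)$ is a
singleton. In reflexive spaces this is the same as uniqueness of the
fixed point. Normal cone operators, subdifferentials of sublinear
functions and skew linear maps have this property \cite{bbbrw,bbw}.
Recently, Armeniakos and Daniilidis~\cite{ad} proved that a uniquely
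representable $3$-monotone operator is a subdifferential. They also
showed that if $\partial f$ is uniquely representable, $X$ has the
Radon--Nikod\'ym property, and $\dom f$ and $\dom f^*$ have interior
points, then $f$ is essentially the sum of a support function and an
indicator function. They conjectured that every uniquely representable
paramonotone operator is a subdifferential \cite[Remark~3.6]{ad}.

These results suggest that, apart from affine skew maps, uniqueness is
incompatible with the usual hypotheses of optimization and of elliptic
equations, such as Lipschitz continuity or two-sided quadratic growth.
Our aim is to show that this is not so. A property is called
\emph{generic} in a completely metrizable space if it holds on a dense
$G_\delta$ subset. We prove the following.
\begin{enumerate}
\item In an infinite dimensional separable Hilbert space, the generic
$1$-Lipschitz monotone map, for pointwise convergence, is uniquely
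representable. There is even a pointwise dense convex cone of uniquely
representable Lipschitz maps, on which the $\ve$-enlargement is additive
and has an exact sum rule (Theorems~\ref{th:main} and \ref{th:calc}).
\item In the same space, let $0<\alpha\leq\beta$ and $m\geq0$, and
consider the maximal monotone operators with
\begin{equation}\label{eq:class}
\la x,x^*\ra+m\geq\max\{\alpha\|x\|^2,\ \beta^{-1}\|x^*\|^2\},
\qquad\forall(x,x^*)\in T.
\end{equation}
If $\beta<9\alpha$, none of them is uniquely representable. If
$\beta\geq9\alpha$, the generic one, for graph convergence, is uniquely
representable (Theorem~\ref{th:nine}).
\item The paramonotone conjecture is true in finite dimension. In every
infinite dimensional Banach space it fails for a Lipschitz map of class
$C^\infty$ (Theorem~\ref{th:conj}).
\end{enumerate}
We do not classify all uniquely representable operators, and we do not
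know whether one of them can be Lipschitz and satisfy \eqref{eq:class} at
the same time.

Perturbing an operator along unused coordinates is familiar from the
study of typical linear contractions \cite{em}. The obstacle in the
Lipschitz case is that a finite set which is monotone and Lipschitz need
not extend to a map with both properties \cite{rtbg}. We therefore build
the perturbation globally. It is a version with two vertices of the
homogenization of monotone maps used by Andersen and Ye~\cite{ay}.

\section{Proof of the Main Theorem}

Call a set $E\subseteq Z\times\R$ \emph{additive} if
\[
r+r'\geq\Phi(z,z'),\qquad\forall(z,r),(z',r')\in E,
\]
the two pairs being allowed to coincide. A set $M\subseteq Z$ is monotone
exactly when $\hat M:=\{(t,\pi(t))\,|\,t\in M\}$ is additive. We will use
the fixed point theorem of \cite{svaiter} in the following form; see also
\cite{mas}.

\begin{proposition}\label{pr:zorn}
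Every nonempty additive set lies in the epigraph of a function $h$ with
$h=\J h\geq\pi$.
\end{proposition}
\begin{proof}
By Zorn's lemma the set is contained in a maximal additive set $E$. Put
$h(z):=\sup\{\Phi(z,z')-r'\,|\,(z',r')\in E\}$. Then $E\subseteq\epi h$,
and by maximality $(z,r)\in E$ whenever $r\geq\max\{h(z),\pi(z)\}$. If we
had $h(z)<\pi(z)$, then $(z,\pi(z))\in E$, and so
$h(z)\geq\Phi(z,z)-\pi(z)=\pi(z)$, which is absurd. Thus $h\geq\pi$ and
$E=\epi h$. The definition of $h$ now reads $h=\J h$.
\end{proof}

The next criterion is close to \cite[Lemma~3.1]{ad}.

\begin{proposition}\label{pr:crit}
Let $T$ be maximal monotone. Then $\J$ has exactly one fixed point in
$\ch(T)$ if and only if
\begin{equation}\label{eq:U}
\varphi_T(z)+\varphi_T(w)\geq\Phi(z,w),\qquad\forall z,w\in Z.
\end{equation}
In this case the fixed point is $\varphi_T$. If $X$ is reflexive,
\eqref{eq:U} is also equivalent to $\ch(T)=\{\varphi_T\}$.
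\end{proposition}
\begin{proof}
Condition \eqref{eq:U} means that $\varphi_T\geq\J\varphi_T$. As
$\J\varphi_T\in\ch(T)$, this is the same as $\varphi_T=\J\varphi_T$.
Assume it. For $h\in\ch(T)$ we have $\J h\geq\varphi_T$, hence
$\J^2h\leq\varphi_T$. Therefore $h=\varphi_T$ as soon as $\J^2h=h$. The
latter equality holds for fixed points, and for all $h\in\ch(T)$ when $X$
is reflexive.

Conversely, take $z\in\dom\varphi_T$. The set
$\hat T\cup\{(z,\varphi_T(z))\}$ is additive, so
Proposition~\ref{pr:zorn} gives a fixed point $h\in\ch(T)$ with
$h(z)=\varphi_T(z)$. If there is only one fixed point, it must then be
$\varphi_T$.
\end{proof}

Now let $T:X\to X^*$ be monotone and Lipschitz, and hence maximal
monotone. Let $\mathcal P(y)$ be the set of finitely supported
probability measures on $X$ with barycenter $y$. In the spirit of
\cite{krauss}, define
\[
k_T(y,x):=\inf_{\nu\in\mathcal P(y)}\int\la b-x,Tb\ra\,d\nu(b),\qquad
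\Delta_T(x,y):=k_T(x,y)+k_T(y,x).
\]
The function $k_T$ is convex in $y$ and concave in $x$, and by
monotonicity
\[
\la y-x,Tx\ra\leq k_T(y,x)\leq\la y-x,Ty\ra.
\]
So it is locally bounded, and therefore continuous in each variable. Also
\begin{equation}\label{eq:delta}
\Delta_T(x,y)=\inf_{\mu\in\mathcal P(x),\ \nu\in\mathcal P(y)}
\iint\la a-b,Ta-Tb\ra\,d\mu(a)\,d\nu(b)\ \geq0.
\end{equation}

\begin{proposition}\label{pr:delta}
Let $T:X\to X^*$ be monotone and Lipschitz, and let $D$ be dense in $X$.
If $\Delta_T$ vanishes on $D\times D$, then $\Delta_T\equiv0$ and
\eqref{eq:U} holds.
\end{proposition}
\begin{proof}
The first assertion follows from separate continuity. For the second,
integrate the inequality
$\varphi_T(x,x^*)\geq\la b,x^*\ra-\la b-x,Tb\ra$ with respect to
$\nu\in\mathcal P(y)$ to get
\[
\varphi_T(x,x^*)\geq\la y,x^*\ra-k_T(y,x).
\]
Add to this the same inequality with $(x,x^*)$ and $(y,y^*)$ exchanged.
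\end{proof}

Our task is to make $\Delta_T$ small at a given pair of points. We first
do this in finite dimension, at the cost of two more variables. Identify
$\R^n$ with its dual and let $|\cdot|$ be the Euclidean norm. Fix also an
arbitrary norm on $\R^n$. For $G:\R^n\to\R^n$, the symbol $\Lip G$ will
denote the Lipschitz constant from this norm to its dual norm. Let
$e_1,e_2$ be the standard basis of $\R^2$ and
$Q:=\{s\in\R^2\,|\,|s_1|+|s_2|\leq1\}$. Given $x_1,x_2\in\R^n$ and
$\eta>0$, we look for monotone maps $F$ in $\R^n\times\R^2$ such that
\begin{equation}\label{eq:four}
\la a-b,Fa-Fb\ra<\eta\quad\text{for }a=(x_1,\pm e_1),\ b=(x_2,\pm e_2),
\end{equation}
with all four choices of signs.

\begin{proposition}\label{pr:join}
Let $G:\R^n\to\R^n$ be monotone, Lipschitz and bounded, and let
$x_1,x_2\in\R^n$, $\eta>0$. There is a monotone, locally Lipschitz map
$F=(U,V):\R^n\times Q\to\R^n\times\R^2$ which satisfies \eqref{eq:four}
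and, for some constant $C$,
\[
U(\cdot,0)=G,\qquad \Lip U(\cdot,s)=\Lip G,\qquad |F(x,s)|\leq C(1+|x|).
\]
If $G$ is $C^\infty$ near $x$, then $F$ is $C^\infty$ near $(x,0)$.
\end{proposition}
\begin{proof}
We begin by choosing the two vertices. For $\{i,j\}=\{1,2\}$, let $u_i$
be a subgradient of $k_G(\cdot,x_i)$ at $x_j$, and define
\[
z_i:=(x_i,u_i),\qquad
\ve_i:=\tfrac12\Delta_G(x_1,x_2)-k_G(x_j,x_i)-\la x_i-x_j,u_i\ra.
\]
For every $b$ we have
$\la b-x_i,Gb\ra\geq k_G(b,x_i)\geq k_G(x_j,x_i)+\la b-x_j,u_i\ra$. Since
$\Delta_G\geq0$, it follows that
\begin{equation}\label{eq:vert}
\pi(t-z_i)+\ve_i\geq0\quad\forall t\in G,\qquad
\pi(z_1-z_2)+\ve_1+\ve_2=0.
\end{equation}
The choice $t=(x_i,Gx_i)$ shows that $\ve_i\geq0$.

For $\kappa>0$ let $\omega(r):=\sqrt{r^2+\kappa^2}-\kappa$. This function
is smooth, even and convex, with $\omega(0)=0$ and $\omega(1)<1$. We
denote its derivative by $\dot\omega$. For $(x,s)\in\R^n\times Q$ put
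\[
p_i:=\omega(s_i),\quad \rho:=1-p_1-p_2,\quad
y:=\frac{x-p_1x_1-p_2x_2}{\rho},\quad t:=(y,Gy).
\]
By convexity, $\rho\geq1-\omega(1)>0$. Define
\begin{align*}
U(x,s)&:=\rho\,Gy+p_1u_1+p_2u_2,\\
W_i(x,s)&:=\rho\,\bigl(\pi(t-z_i)+\ve_i\bigr)+p_i\ve_i\ \geq0,\\
V_i(x,s)&:=\dot\omega(s_i)\,W_i(x,s).
\end{align*}
The assertions about $U$ and about the regularity of $F$ can be read from
these formulas. The growth bound holds because $G$ is bounded.

To prove monotonicity, take a second point $(x',s')$ and mark the
corresponding quantities with primes. Let
\[
\zeta:=(x,U(x,s))=\rho t+p_1z_1+p_2z_2,\qquad d_i:=p_i-p_i'.
\]
As $\pi$ is a quadratic form, for coefficients $c_l$ with sum zero we
have $\pi(\sum c_lw_l)=-\sum_{l<l'}c_lc_{l'}\pi(w_l-w_{l'})$. Hence
\begin{align*}
\pi(\zeta-\zeta')={}&\rho\rho'\pi(t-t')-d_1d_2\,\pi(z_1-z_2)\\
&-\sum_{i}d_i\bigl[\rho\,\pi(t-z_i)-\rho'\pi(t'-z_i)\bigr].
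\end{align*}
For $\{i,j\}=\{1,2\}$ we have $\rho\,\pi(t-z_i)=W_i-(1-p_j)\ve_i$, so the
expression in brackets equals $W_i-W_i'+d_j\ve_i$. The terms in $d_1d_2$
cancel by \eqref{eq:vert}, and we are left with
\begin{equation}\label{eq:ident}
\pi(\zeta-\zeta')+\sum_i d_i(W_i-W_i')=\rho\rho'\pi(t-t')\geq0.
\end{equation}
Convexity of $\omega$ gives
$(s_i-s_i')\dot\omega(s_i)\geq d_i\geq(s_i-s_i')\dot\omega(s_i')$. Since
$W_i,W_i'\geq0$, we get $(s_i-s_i')(V_i-V_i')\geq d_i(W_i-W_i')$. With
\eqref{eq:ident}, this proves that $F$ is monotone.

Finally, at the points $(x_i,\pm e_i)$ we have $y=x_i$ and $V_j=0$.
Letting $\kappa\to0$ we obtain
\[
F(x_i,\pm e_i)\to(u_i,\pm\ve_ie_i).
\]
The four products in \eqref{eq:four} therefore tend to
$\pi(z_1-z_2)+\ve_1+\ve_2=0$, and it suffices to take $\kappa$ small.
\end{proof}

\begin{proposition}\label{pr:glob}
Let $G:\R^n\to\R^n$ be monotone, Lipschitz and $C^\infty$, and let
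$x_1,x_2\in\R^n$, $\eta>0$. There is a monotone, Lipschitz, $C^\infty$
map $F=(U,V)$ on $\R^n\times\R^2$ which satisfies \eqref{eq:four} and has
the following properties.
\begin{enumerate}
\item[(a)] $\Lip U(\cdot,s)\leq\Lip G+\eta$ for all $s\in\R^2$.
\item[(b)] The map $U(\cdot,0)-G$ and its derivatives of order at most
$1/\eta$ are bounded by $\eta$ on $\{|x|\leq1/\eta\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $R>\max\{1/\eta,|x_1|,|x_2|\}$ and $\delta>0$. Since
$\int_0^\infty dr/(1+r)=\infty$, there are smooth compactly supported
functions $\chi:\R^n\to[0,1]$, equal to $1$ on $\{|x|\leq R\}$, for which
$\sup(1+|x|)|\nabla\chi(x)|$ is as small as we wish. We call them
cutoffs. Recall that a locally Lipschitz map on a convex set with
interior is monotone if and only if its derivative is monotone almost
everywhere. Below, $c$ depends only on the norm fixed on $\R^n$.

Choose a cutoff $\chi$ with $|G|\,|\nabla\chi|\leq\delta$, and let $P_0$
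be the Euclidean projection onto a ball which contains the support of
$\chi$ in its interior. Then
\[
G_0:=\chi G+\delta P_0
\]
is bounded and monotone, $\Lip G_0\leq\Lip G+2c\delta$, and
$G_0x=Gx+\delta x$ for $|x|\leq R$. Let $F_0$ be given by
Proposition~\ref{pr:join} for $G_0$, with $\delta$ in place of $\eta$.

Choose a second cutoff with $|F_0(x,s)|\,|\nabla\chi_1(x)|\leq\delta$ on
$\R^n\times Q$, and put
\[
F_1(x,s):=\chi_1(x)F_0(x,s)+2\delta\,(x,s).
\]
On $\R^n\times Q$ this map is strongly monotone with modulus $\delta$,
and it has a finite Euclidean Lipschitz constant $K$. For fixed $s$, its
first component has $\Lip$ at most $\Lip G+5c\delta$.

Let $P$ be the Euclidean projection onto $\R^n\times Q$, and define on
the whole space
\[
F_2(a):=F_1(Pa)+\frac{K^2}{4\delta}\,(a-Pa).
\]
Given $a,a'$, the vectors $v:=Pa-Pa'$ and $w:=a-a'-v$ satisfy
$\la v,w\ra\geq0$. Thus
\[
\la a-a',F_2a-F_2a'\ra\geq
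\delta|v|^2-K|v||w|+\frac{K^2}{4\delta}|w|^2\geq0.
\]
So $F_2$ is monotone and Lipschitz, and its first component obeys the
same bound as that of $F_1$. For $|x|<R$, the map $F_2$ is $C^\infty$
near $(x,0)$, and its first component at this point is $Gx+3\delta x$.
The products in \eqref{eq:four}, computed for $F_2$, are at most
$\delta+2\delta(|x_1-x_2|^2+2)$.

For small $\delta$, then, $F_2$ satisfies \eqref{eq:four}, (a) and (b)
with room to spare. Let $F$ be its convolution with a mollifier of
sufficiently small support. This preserves monotonicity and the Lipschitz
bounds, and changes the quantities in \eqref{eq:four} and (b) as little
as we please.
\end{proof}

Assume now that $X$ is separable. Let $\mathcal F$ be the set of maps
$X\to X^*$ with Lipschitz constant less than $1$ which have the form
$A^*\circ G\circ A$, where $A:X\to\R^n$ is bounded and linear and $G$ is
monotone and $C^\infty$. The set $\mathcal F$ is convex, and finitely
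many of its members can be written with one and the same surjective $A$.
We consider two closures of $\mathcal F$.
\begin{itemize}
\item $\mathcal L$ is the closure for pointwise convergence in norm.
\item $\mathcal S$ is the closure for uniform convergence, on bounded
sets, of the maps and of each of their derivatives.
\end{itemize}
Each is completely metrizable for the topology which defines it. Both
consist of $1$-Lipschitz monotone maps, and those in $\mathcal S$ are
$C^\infty$. If $X$ is a Hilbert space, $\mathcal L$ contains \emph{every}
$1$-Lipschitz monotone map $T$. Indeed, if $P_n$ are finite rank
orthogonal projections increasing to the identity, then
$(1-1/n)P_nTP_n\to T$ pointwise, and these maps can be mollified.

\begin{theorem}\label{th:main}
Let $X$ be separable and infinite dimensional, and let $\mathcal E$ be
either $\mathcal L$ or $\mathcal S$.
\begin{enumerate}
\item[(a)] The generic $T\in\mathcal E$ satisfies $\Delta_T\equiv0$.
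Hence $\varphi_T$ is the only fixed point of $\J$ in $\ch(T)$, and if $X$
is reflexive then $T$ is uniquely representable.
\item[(b)] For the generic sequence $(T_l)\in\mathcal E^{\mathbb N}$, the
conclusions of (a) hold for all finite linear combinations of the $T_l$
with nonnegative coefficients.
\item[(c)] The generic $T\in\mathcal S$ is strictly monotone.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $x,y\in X$, $j\in\mathbb N$ and $\gamma>0$. We claim that
\begin{equation}\label{eq:open}
\{(T_1,\dots,T_j)\in\mathcal E^j\,|\,
\Delta_{T_1+\dots+T_j}(x,y)<\gamma\}
\end{equation}
is open and dense in $\mathcal E^j$. It is open by \eqref{eq:delta},
because the measures there have finite support.

To prove density, take $T_l=A^*G_lA\in\mathcal F$, $1\leq l\leq j$, with
$A:X\to\R^n$ onto. Give $\R^n$ the quotient norm. Then $A^*$ is an
isometry and $\Lip G_l<1$. Let $F_l=(U_l,V_l)$ be given by
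Proposition~\ref{pr:glob} for $G_l$, $x_1=Ax$, $x_2=Ay$ and a small
$\eta>0$. Since $X$ is infinite dimensional, there is a bounded linear
$B:X\to\R^2$ such that $Bx=By=0$ and $(A,B)$ maps $X$ onto
$\R^n\times\R^2$. For $\lambda>0$ put $C_\lambda:=(A,\lambda B)$ and
$T_{l,\lambda}:=C_\lambda^*F_lC_\lambda$, that is,
\[
T_{l,\lambda}(a)=A^*U_l(Aa,\lambda Ba)+\lambda B^*V_l(Aa,\lambda Ba).
\]
For fixed $\eta$, the Lipschitz constant of $T_{l,\lambda}$ is at most
$\Lip G_l+\eta+O(\lambda)$. As $\lambda\to0$, this map converges to
$A^*U_l(A\,\cdot\,,0)$, with all derivatives, uniformly on bounded sets.
So, taking first $\eta$ and then $\lambda$ small, we obtain maps
$T_{l,\lambda}\in\mathcal F$ as close to $T_l$ as we wish.

Pick $v_1,v_2\in X$ with $C_\lambda v_i=(0,e_i)$. In \eqref{eq:delta}
take for $\mu$ the uniform measure on $\{x\pm v_1\}$, and for $\nu$ the
uniform measure on $\{y\pm v_2\}$. By \eqref{eq:four},
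\[
\Delta_{T_{1,\lambda}+\dots+T_{j,\lambda}}(x,y)<j\eta.
\]
This proves the claim.

Let $D$ be a countable dense subset of $X$. Intersect the sets
\eqref{eq:open} with $j=1$ over $x,y\in D$ and rational $\gamma$. Then
(a) follows from Baire's theorem and Propositions~\ref{pr:delta} and
\ref{pr:crit}. In the same way, the generic sequence satisfies
$\Delta_{T_1+\dots+T_j}\equiv0$ for every $j$. If $0\leq c_l\leq c$, then
\eqref{eq:delta} and the monotonicity of each $T_l$ give
\[
\Delta_{c_1T_1+\dots+c_jT_j}\leq c\,\Delta_{T_1+\dots+T_j}.
\]
This proves (b).

For (c), take functionals $x_i^*$ of norm one, $i\in\mathbb N$, which
separate the points of $X$. For each $i$ and $j$ the condition
\[
\inf\{\la a-b,Ta-Tb\ra\,|\,\|a\|,\|b\|\leq j,\
|\la a-b,x_i^*\ra|\geq1/j\}>0
\]
defines an open subset of $\mathcal S$. It is dense, since it contains
$(1-\delta)T+\delta\la\cdot,x_i^*\ra x_i^*$ for $T\in\mathcal F$ and
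$0<\delta<1$. A map in all these sets is strictly monotone.
\end{proof}

Observe that in a Hilbert space a Lipschitz monotone map with
$\Delta_T\equiv0$ is not a subdifferential, unless it is constant.
Indeed, let $f$ be convex with $T=\nabla f$ $1$-Lipschitz. The inequality
$f(b)\geq f(a)+\la b-a,Ta\ra+\frac12\|Tb-Ta\|^2$
\cite[Theorem~18.15]{bc}, used twice, gives
\[
\la b-x,Tb\ra\geq f(y)-f(x)+\la b-y,Ty\ra+\tfrac14\|Tx-Ty\|^2.
\]
Integrating in $b$, and exchanging $x$ and $y$, we obtain
\begin{equation}\label{eq:grad}
\Delta_T(x,y)\geq\tfrac12\|Tx-Ty\|^2.
\end{equation}

\section{Coercive Operators}

In the last proof the points $x\pm v_1$ and $y\pm v_2$ escape to infinity
as $\lambda\to0$, while the values of $\pi$ at the corresponding points
of the graph stay fixed. Coercivity forbids this, and the answer becomes
quantitative.

In this section $X=X^*$ is an infinite dimensional separable Hilbert
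space. Let $\mathcal M(\alpha,\beta,m)$ be the set of maximal monotone
operators which satisfy \eqref{eq:class}. For $m=0$ and linear $T$, these
are the bounds used in homogenization theory \cite{tartar}. The set
contains $\alpha I$, and its members are everywhere defined, onto, and
bounded on bounded sets. We give it the topology of graph convergence,
that is, of pointwise convergence of the resolvents $(I+T)^{-1}$. The
resolvents form a closed set of firmly nonexpansive maps, so
$\mathcal M(\alpha,\beta,m)$ is completely metrizable. Each neighborhood
of $T$ contains all members of the class which include a suitable finite
subset of $T$.

We will use the following result of Burachik and Svaiter
\cite[Theorem~3.1]{bs03}: in a reflexive space, if $h$ is convex and
lower semicontinuous, $h\geq\pi$ and $\J h\geq\pi$, then $\{h=\pi\}$ is
maximal monotone.

\begin{theorem}\label{th:nine}
Let $X$ be an infinite dimensional separable Hilbert space,
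$0<\alpha\leq\beta$ and $m\geq0$.
\begin{enumerate}
\item[(a)] If $\beta<9\alpha$, then $\J$ has more than one fixed point in
$\ch(T)$ for every $T\in\mathcal M(\alpha,\beta,m)$.
\item[(b)] If $\beta\geq9\alpha$, the uniquely representable operators
form a dense $G_\delta$ subset of $\mathcal M(\alpha,\beta,m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Divide $T$ and $m$ by $\sqrt{\alpha\beta}$. This affects neither the
topology nor \eqref{eq:U}, and it turns \eqref{eq:class} into
\begin{equation}\label{eq:norm}
\|x\|^2\leq K(\pi(z)+m),\qquad\|x^*\|^2\leq K(\pi(z)+m),\qquad
K:=\sqrt{\beta/\alpha}.
\end{equation}
The class grows with $K$, so we may suppose that $K>1$. Let $E$ be the
set of all pairs
\[
\Bigl((-2bv,\,2av),\ \ (K-2ab)\|v\|^2+\frac{Km}{K-2ab}\Bigr),
\]
with $v\in X$, $a,b\geq0$ and $a^2+b^2=1$. Say that $(z,r)$ is
\emph{admissible} if $r+r'\geq\Phi(z,w)$ for all $(w,r')\in E$.
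Maximizing over $v$, we see that this means
$\|ax-bx^*\|^2\leq(K-2ab)r+Km$ for all such $a,b$, or equivalently
\[
2ab\,(r-\pi(z))\leq a^2p+b^2q,
\]
where $p:=K(r+m)-\|x\|^2$ and $q:=K(r+m)-\|x^*\|^2$. Hence, when
$r\geq\pi(z)$,
\begin{equation}\label{eq:adm}
(z,r)\text{ is admissible}\iff
p\geq0,\ q\geq0,\ r-\pi(z)\leq\sqrt{pq}.
\end{equation}
In particular, $(z,\pi(z))$ is admissible exactly when $z$ satisfies
\eqref{eq:norm}.

Assume first that $K<3$, and let $T$ belong to the class. All points of
$\hat T$ are admissible, so $E\subseteq\epi\varphi_T$. Taking $a=b$ and
$w=\sqrt2\,(-v,v)$, we get
\[
\varphi_T(w)+\varphi_T(-w)\leq2(K-1)\|v\|^2+\frac{2Km}{K-1},\qquad
\Phi(w,-w)=4\|v\|^2.
\]
For large $v$ this contradicts \eqref{eq:U}, and (a) follows from
Proposition~\ref{pr:crit}.

Assume now that $K\geq3$. Every $(w,r')\in E$ then has
$r'\geq2\|v\|^2=\frac12\|w\|^2$, and $\Phi(w,w')\leq\|w\|\|w'\|$. So $E$
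is additive. Consequently, if $M$ is a monotone set whose points satisfy
\eqref{eq:norm}, then $\hat M\cup E$ is additive, and
Proposition~\ref{pr:zorn} gives $h_M=\J h_M\geq\pi$ with
$\hat M\cup E\subseteq\epi h_M$. This epigraph is additive, so all its
points are admissible. By the result of \cite{bs03} quoted above,
$\{h_M=\pi\}$ is a maximal monotone extension of $M$ which belongs to the
class.

For $z,w\in Z$ and $\eta>0$, let $\mathcal O(z,w,\eta)$ be the set of
operators in the class with
\[
\varphi_T(z)+\varphi_T(w)>\Phi(z,w)-\eta.
\]
It is open, since $T\mapsto\varphi_T(z)$ is lower semicontinuous. To see
that it is dense, let $M$ be a finite subset of an operator in the class.
We have $h_M(z)+h_M(w)\geq\Phi(z,w)$ and $h_M=\J h_M$. Thus there are
$(z_1,r_1),(z_2,r_2)\in\epi h_M$ with
\begin{equation}\label{eq:near}
\Phi(z,z_1)-r_1+\Phi(w,z_2)-r_2>\Phi(z,w)-\eta.
\end{equation}
Let $p_i,q_i$ be the numbers attached to $(z_i,r_i)$ in \eqref{eq:adm}.
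Choose $\xi_i,\xi_i^*\geq0$ with
\[
\xi_i^2\leq p_i,\qquad(\xi_i^*)^2\leq q_i,\qquad
\xi_i\xi_i^*=r_i-\pi(z_i).
\]
Take orthonormal vectors $v_1,v_2$ orthogonal to both components of $z$,
$w$, $z_1$, $z_2$ and of all points of $M$, and put
\[
t_i:=z_i+(\xi_iv_i,\,\xi_i^*v_i).
\]
Then $\pi(t_i)=r_i$, and $t_i$ satisfies \eqref{eq:norm}. Moreover
$\Phi(t_1,t_2)=\Phi(z_1,z_2)$, and $\Phi(t_i,\cdot)=\Phi(z_i,\cdot)$ on
$M\cup\{z,w\}$. Since $\epi h_M$ is additive, $M\cup\{t_1,t_2\}$ is
monotone. It extends to a member of the class, and by \eqref{eq:near}
this member lies in $\mathcal O(z,w,\eta)$. Density is proved.

By \eqref{eq:norm}, each $T$ in the class has
$\pi(t)\geq\|t\|^2/(2K)-m$ for $t\in T$. Hence
$\varphi_T(z)\leq K\|z\|^2/2+m$, and $\varphi_T$ is continuous. It
follows that \eqref{eq:U} holds if and only if
$T\in\mathcal O(z,w,1/j)$ for all $j$ and all $z,w$ in a countable dense
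subset of $Z$. Baire's theorem and Proposition~\ref{pr:crit} give (b).
\end{proof}

\section{Applications}

The question of uniqueness came from the theory of enlargements. For
$\ve\geq0$, the enlargement of $T$ introduced in \cite{bis} is
\[
T^\ve(x):=\{x^*\,|\,\varphi_T(x,x^*)\leq\la x,x^*\ra+\ve\}.
\]
Replacing $\varphi_T$ by the other members of $\ch(T)$, one obtains all
the nondecreasing enlargements with closed graph which obey the
transportation formula \cite{bs02}. An enlargement is called additive if
it satisfies \eqref{eq:add} below. The $\ve$-subdifferential is additive,
while $T^\ve$ in general is not, and this led to the search for smaller
enlargements in \cite{svaiter,bmrt}. The next theorem gives a dense cone
on which $T^\ve$ itself is additive and, like the $\ve$-subdifferential,
has an exact sum rule. By \eqref{eq:grad}, the cone constructed in the
proof contains no nonconstant subdifferential.

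\begin{theorem}\label{th:calc}
Let $X$ be an infinite dimensional separable Hilbert space. There is a
convex cone $\mathcal C$ of uniquely representable Lipschitz monotone
maps on $X$ with the following properties.
\begin{enumerate}
\item[(a)] Every $L$-Lipschitz monotone map on $X$ is the pointwise limit
of a sequence of $L$-Lipschitz members of $\mathcal C$.
\item[(b)] For $T\in\mathcal C$,
\begin{equation}\label{eq:add}
x_1^*\in T^{\ve_1}(x_1),\ x_2^*\in T^{\ve_2}(x_2)\ \Rightarrow\
\la x_1-x_2,x_1^*-x_2^*\ra\geq-\ve_1-\ve_2.
\end{equation}
\item[(c)] For $S,T\in\mathcal C$, $x\in X$ and $\ve\geq0$,
\[
(S+T)^\ve(x)=\bigcup_{\ve_1,\ve_2\geq0,\ \ve_1+\ve_2=\ve}
S^{\ve_1}(x)+T^{\ve_2}(x).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Here $\mathcal L$ is separable and metrizable, so the generic sequence in
$\mathcal L^{\mathbb N}$ is dense in $\mathcal L$. Take a dense sequence
which also satisfies Theorem~\ref{th:main}(b), and let $\mathcal C$ be
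the convex cone it generates. Then (a) holds, and (b) follows from
\eqref{eq:U}.

By definition, $k_{S+T}\geq k_S+k_T$. Add this inequality at $(x,y)$ to
the same one at $(y,x)$. Both sides of the sum vanish, because
$\Delta_{S+T}=\Delta_S=\Delta_T=0$. Therefore
\[
k_{S+T}=k_S+k_T.
\]
Next, $x^*\in T^\ve(x)$ means that $\la b-x,Tb\ra\geq\la b-x,x^*\ra-\ve$
for all $b$, which is the same as $k_T(y,x)\geq\la y-x,x^*\ra-\ve$ for
all $y$. As $k_T(x,x)=0$, the set $T^\ve(x)$ is the
$\ve$-subdifferential of $k_T(\cdot,x)$ at $x$. Now (c) is the sum rule
for the $\ve$-subdifferentials of two continuous convex functions
\cite[Section~2.8]{zal}.
\end{proof}

We turn to the conjecture of \cite{ad}. For $t\in T$ define the
\emph{star}
\[
\St(t):=\{s\in T\,|\,\pi(s-t)=0\}.
\]
For $h\in\ch(T)$, $s,t\in T$, $0\leq\theta\leq1$ and $p=t+\theta(s-t)$,
convexity gives
\begin{equation}\label{eq:seg}
0\leq h(p)-\pi(p)\leq\theta(1-\theta)\,\pi(s-t).
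\end{equation}
In particular, $T$ contains the segment from $t$ to any point of
$\St(t)$. In finite dimension, compactness turns the small products of
\eqref{eq:four} into vanishing ones, in the following sense.

\begin{proposition}\label{pr:star}
Let $X=\R^n$, $\ch(T)=\{h\}$ and $0\in T$. Let $Y$ be the linear span of
$T$, and $N$ its orthogonal with respect to $\Phi$. Then $N\subseteq T$
and $\dom h\subseteq Y$. For each $z$ in the interior of $\dom h$
relative to $Y$ there is $t\in T$ such that
\[
h(z)=\Phi(z,t)-\pi(t),\qquad z\in\mathrm{cl\,conv}\,\St(t).
\]
\end{proposition}
\begin{proof}
From $h=\sigma_T$ we get $\dom h\subseteq Y$. From $h=\varphi_T$ we see
that $h$ is invariant under translations by $N$. As $h(0)=0$, it follows
that $N\subseteq Y$. So the restriction of $\pi$ to $Y$ is also invariant
under $N$, and so are $T$ and all the stars. In particular
$N\subseteq T$. Write $Y=Y_0\oplus N$ and $T_0:=T\cap Y_0$. We may assume
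that $z\in Y_0$.

Since $h$ is bounded above near $z$ in $Y$, there is $C$ with
$\Phi(z+v,s)-\pi(s)\leq C$ for all $s\in T$ and all small $v\in Y$.
Maximizing over $v$, and using $Y_0\cap N=\{0\}$, we find $c>0$ with
\begin{equation}\label{eq:coer}
\pi(s)-\Phi(z,s)\geq c|s|-C,\qquad\forall s\in T_0.
\end{equation}
Hence the supremum which defines $\varphi_T(z)$ is attained at some
$t\in T_0$.

By $h=\sigma_T$ and Carath\'eodory's theorem, there is a sequence of
convex combinations of $r:=2n+2$ points $s_l^j\in T_0$ such that, as
$j\to\infty$,
\[
\sum_{l=1}^r\lambda_l^js_l^j\to z,\qquad
\sum_{l=1}^r\lambda_l^j\pi(s_l^j)\to h(z).
\]
Then $\sum_l\lambda_l^j\pi(s_l^j-t)\to h(z)-\Phi(z,t)+\pi(t)=0$, and each
term of this sum is nonnegative. By \eqref{eq:coer},
$\sum_l\lambda_l^j|s_l^j|$ is bounded. Passing to a subsequence, assume
that $\lambda_l^j\to\lambda_l$ and $\lambda_l^j(s_l^j-t)\to d_l$. Note
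that $\sum_ld_l=z-t$.

Fix $\eta>0$ and apply \eqref{eq:seg} with $s=s_l^j$ and
$\theta=\lambda_l^j/(\lambda_l+\eta)$, which is at most $1$ for large
$j$. Both $h(p)-\pi(p)$ and $\pi(p-t)=\theta^2\pi(s-t)$ tend to $0$.
Therefore
\[
t+\frac{d_l}{\lambda_l+\eta}\in\St(t).
\]
The convex combination of these points with weights
$(\lambda_l+\eta)/(1+r\eta)$ is $t+(z-t)/(1+r\eta)$. It remains to let
$\eta\to0$.
\end{proof}

\begin{theorem}\label{th:conj}
For a real Banach space $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] $X$ is finite dimensional.
\item[(b)] Every uniquely representable, paramonotone, maximal monotone
operator on $X$ is the subdifferential of a convex function.
\item[(c)] Every uniquely representable, Fr\'echet differentiable
monotone map $T:X\to X^*$ is affine, with skew linear part.
\end{enumerate}
If $X$ is infinite dimensional, one Lipschitz map of class $C^\infty$
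violates both (b) and (c).
\end{theorem}
\begin{proof}
Assume first that $X=\R^n$ and $\ch(T)=\{h\}$. After a translation, which
preserves \eqref{eq:U}, we have $0\in T$. Keep the notation of
Proposition~\ref{pr:star}, and let $D$ be the interior of $\dom h$
relative to $Y$.

Suppose that $T$ is paramonotone. If $(v,v^*)\in N$, then paramonotonicity
applied to $0$ and $\tau(v,v^*)$ gives $(\tau v,0)\in T$ for all real
$\tau$. Thus $\pi(t)-\tau\Phi(t,(v,0))\geq0$ for all $t\in T$ and all
$\tau$, whence $(v,0)\in N$. So $N$ is a product of two subspaces, and
the same is true of its orthogonal, say $Y=Y_1\times Y_2$. The sections
$D(x^*):=\{x\,|\,(x,x^*)\in D\}$ are therefore convex and open in $Y_1$.
Their union $\Omega$ is convex, and its closure contains the domain of
$T$.

Take $z=(x,x^*)\in D$, and let $t=(y,y^*)$ be given by
Proposition~\ref{pr:star}. By paramonotonicity, $\St(t)$ lies in the
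closed convex set $T^{-1}(y^*)\times\R^n$. Hence $y^*\in T(x)$. Also
\[
h(x',x^*)\geq\Phi((x',x^*),t)-\pi(t)=h(x,x^*)+\la x'-x,y^*\ra.
\]
Thus at every $x\in D(x^*)$ the function $h(\cdot,x^*)$ has a subgradient
in $T(x)$. It follows that, for $a,b\in D(x^*)$,
\[
h(b,x^*)-h(a,x^*)=\int_0^1\la b-a,T(a+\tau(b-a))\ra\,d\tau,
\]
where, by monotonicity, the integrand is single valued outside a
countable set. The right hand side does not depend on $x^*$. So any two
of the functions $h(\cdot,x^*)$ differ by a constant on the intersection
of their sections. Since $\Omega$ is simply connected, there is
$f:\Omega\to\R$ which differs from $h(\cdot,x^*)$ by a constant on each
$D(x^*)$. This function is locally convex, hence convex, and it has a
subgradient in $T(x)$ at each $x\in\Omega$. Let $\bar f$ be the lower
semicontinuous hull of its extension by $+\infty$.

Take $(a,a^*)\in T$ and $x\in\Omega$. For $0<\tau\leq1$ the point
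$x_\tau:=a+\tau(x-a)$ lies in $\Omega$. A subgradient $y^*\in T(x_\tau)$
of $f$ satisfies $\la x-a,y^*-a^*\ra\geq0$, so
$f(x)\geq f(x_\tau)+\la x-x_\tau,a^*\ra$. Letting $\tau\to0$ we obtain
$f(x)\geq\bar f(a)+\la x-a,a^*\ra$. Hence $T\subseteq\partial\bar f$, and
equality holds by maximality. This proves (b).

Suppose next that $T$ is a differentiable map. Let $z\in D$ and
$t=(y,Ty)$ be as in Proposition~\ref{pr:star}. Since the segments from
$t$ to $\St(t)$ lie in $T$, the set $\St(t)-t$ lies in the graph of the
derivative $T'(y)$. On that graph $\pi$ is positive semidefinite, so its
zeros form a linear subspace. This subspace contains $z-t$, and therefore
$h(z)-\pi(z)=-\pi(z-t)=0$. Thus $D\subseteq T$, and $T=\overline D$ is
convex. It follows that $T$ is linear and that $T=Y$ has dimension $n$.
Then $N\subseteq T$ has dimension $n$ too, so $N=T$ and $\pi$ vanishes on
$T$. This proves (c).

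Assume now that $X$ is infinite dimensional. By Theorem~\ref{th:main}
there is a strictly monotone, $1$-Lipschitz, $C^\infty$ map $G$ on
$\ell^2$ with $\Delta_G\equiv0$. By \eqref{eq:grad} it is not a
subdifferential, so it is not cyclically monotone. Take a biorthogonal
sequence $(x_i,x_i^*)$ in $X\times X^*$ with $\|x_i^*\|\leq2^{-i}$. Then
$Ax:=(\la x,x_i^*\ra)_i$ defines a bounded operator $A:X\to\ell^2$ with
dense range. Put
\[
T:=A^*\circ G\circ A.
\]
This map is monotone, Lipschitz and $C^\infty$. We have
$\la x-y,Tx-Ty\ra=0$ only when $Ax=Ay$, and then $Tx=Ty$. So $T$ is
paramonotone, and it is not affine with skew linear part. It is not
cyclically monotone, because otherwise $G$ would be so, by density.

It remains to show that $\sigma_T\leq\varphi_T$. For
$(y^{**},y^*)\in X^{**}\times X^*$, the conjugate of $\pi+\delta_T$ is
\[
\psi(y^{**},y^*):=\sup_{b\in X}\ \la b,y^*\ra+\la A^{**}y^{**}-Ab,\,GAb\ra,
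\]
and $\psi=\varphi_T$ on $Z$. If $\psi(y^{**},y^*)$ is finite, then $y^*$
is bounded on $\{b\,|\,\|Ab\|\leq1\}$, so $y^*=A^*v$ for some
$v\in\ell^2$. In that case
$\psi(y^{**},y^*)=\varphi_G(A^{**}y^{**},v)$, because $A$ has dense
range. Applying \eqref{eq:U} to $G$, we obtain
\[
\varphi_T(x,x^*)+\psi(y^{**},y^*)\geq\la x,y^*\ra+\la x^*,y^{**}\ra
\]
whenever the left hand side is finite, and trivially otherwise. Hence
$\varphi_T$ majorizes the biconjugate of $\pi+\delta_T$ on $Z$, which is
$\sigma_T$.
\end{proof}

The conjecture in \cite{ad} has a second version, for $3^*$-monotone
operators, that is, those for which $\varphi_T$ is finite on the product
of the domain and the range. That version already fails in the plane. Let
$B$ be the unit disc, $N_B$ its normal cone operator, $S$ the rotation by
a right angle, and $T=N_B+S$. Then
$\varphi_T(x,x^*)=\delta_B(x)+|x^*-Sx|$, which satisfies \eqref{eq:U}. So
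$T$ is $3^*$-monotone and uniquely representable, but it is not a
subdifferential.

\end{document}
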